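# Optimal Risk Control of Best Arm Identification in Multi-Armed Bandits via Pooled Rejects

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed-budget identification of the Gaussian arm with the smallest mean-variance. The error bound of Yu, King and Lyu for Successive Rejects involves two hardness terms, $\mathbf H_2\log K$ and $\mathbf H_4\log K$. The second comes from the sub-Gamma tail of the sample variance. We show that their algorithm does pay such a term, and that a different rejection rule avoids it. The new algorithm `RCMAB.PR` needs no knowledge of the variances. It replaces the second term by a constant multiple of the best arm's variance divided by the smallest gap, a quantity that every consistent algorithm pays on every instance. The error exponent improves by a factor of order up to $K\log K$. We also determine the optimal constants for many arms: coefficients $A$ and $B$ on the two remaining terms are attainable if $2/A+2/B<1$, and unattainable if $2/A+2/B>1$.**

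***Keywords*—Multi-armed bandits; Risk control; Mean-variance; Successive rejects; Error exponent**

## I. Introduction

In stochastic Multi-Armed Bandits (MAB), a learner repeatedly chooses one of $K$ unknown distributions and observes a payoff from it. Best arm identification with a fixed budget asks the learner to name the best distribution after $T$ observations, with as small a probability of error as possible.

Yu, King and Lyu [1] studied Risk Control of Best Arm Identification (RCBAI), in which arms are Gaussian and the best arm minimizes the variance minus $\kappa$ times the mean. Their algorithm `RCMAB.SR` applies Successive Rejects (SR) [2] to the empirical mean-variance. Let $v\ge1$ bound the variances, and write $V=2v^2+\kappa^2v$ and $L=\overline{\log}(K)$. Their main theorem [1, Theorem 2] states that

$$\mathbb P[a_T\ne y^*]\le\frac{K(K-1)}2\exp\Big(-\frac{T-K}{\max\{9LV\mathbf H_2,\;3LV\mathbf H_4\}}\Big),\tag{1}$$

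where $\mathbf H_2=\max_k k\Delta_{(k)}^{-2}$ and $\mathbf H_4=\max_k k\Delta_{(k)}^{-1}$ are computed from the sorted gaps.

In this paper, we find the optimal form of this bound. There are three challenges. The first is that an inflated sample variance can eliminate the best arm early, and the learner cannot cap the estimate because $v$ is unknown. The second is to guard against this event without losing a constant factor. The third is to show that the two remaining sources of error compete for the same budget.

We meet the first challenge by forming a pool of the arms with the worst empirical mean-variance and rejecting the member with the lowest empirical *mean*. Let $v_*$ be the variance of the best arm and $\Delta$ the smallest gap. For every $K$, this rule replaces $3LV\mathbf H_4$ in Eq. (1) by at most $\min\{12L,108\}\,v_*/\Delta$ (Theorem 2). The new term is necessary up to a constant, and no sharper analysis of `RCMAB.SR` could give it (Theorem 4). For the other two challenges, we prove that the hardness

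$$\max\{A\,V\mathbf H_2\ln K,\;B\,v_*/\Delta\}$$

is attainable for large $K$ when $2/A+2/B<1$ (Theorem 3). When $2/A+2/B>1$ and $\kappa>0$, it is unattainable for large $K$ (Theorem 5).

## II. Related Work and Preliminary

This section reviews earlier work, and then fixes notations and definitions.

### A. Related Work

For the largest mean, SR [2] and sequential halving [3] have hardness of order $\mathbf H_2\log K$, and the logarithm is necessary in the worst case [4]. Wang, Tzeng and Proutiere [5] sharpened the analysis of SR and proposed Continuous Rejects, which chooses its rejection times from the data. Komiyama, Tsuchiya and Honda [6] gave variational descriptions of minimax exponents. Degenne [7] and Goldberger [8] proved limits on adapting to the instance. These results concern means.

Regret under mean-variance has been studied in [9], [10]. Identification has been studied under conditional value-at-risk, using truncated estimators [11], and under variance constraints [12]. For the present problem, the closest work that we know is [1], with confidence-bound and halving variants in [13]. Theorem 4 shows that running Continuous Rejects on the empirical mean-variance, or changing the schedule of SR, cannot remove $\mathbf H_4$.

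The recent reduction of [14] converts fixed-confidence algorithms into fixed-budget ones. It can exploit individual variances, so its guarantees and ours are incomparable at moderate budgets. With fixed tuning, its error bound decays as $\exp(-\Theta(T/\log T))$, whereas ours decay exponentially.

We borrow the harmonic schedule from [2]. From [5] we borrow the ideas of comparing the best arm with many survivors at once, and of bounding an exponential moment of summed empirical divergences. Our lower bounds use the change-of-measure scheme of [4], [7], [8], [15]. The new ingredients are the pooled rejection rule, its adaptive version, and the trade-off between the two constants.

### B. Notations

Arm $y\in[K]$ has mean $\mu_y$ and variance $v_y$. The subscript $*$ refers to the best arm $y^*$, and $a_T$ is the output of the algorithm. We write

$$v=\max_y v_y,\qquad V=v(2v+\kappa^2),\qquad U=v_*(2v+\kappa^2)\le V,\qquad L=\frac12+\sum_{i=2}^K\frac1i.$$

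We regard the payoffs of each arm as a sequence drawn in advance. From its first $d+1$ payoffs we form the sample mean $\hat\mu_y$ and the unbiased sample variance $\hat v_y$. These are independent, and $d\hat v_y/v_y$ is chi-square with $d$ degrees of freedom.

### C. Definitions

**Definition 1.** *For $\kappa\ge0$, the mean-variance, its empirical value and its capped empirical value are*

$$\omega_y=v_y-\kappa\mu_y,\qquad\hat\omega_y=\hat v_y-\kappa\hat\mu_y,\qquad\tilde\omega_y=\min\{\hat v_y,v\}-\kappa\hat\mu_y.$$

The capped value depends on the unknown $v$ and is used only in the analysis.

**Definition 2.** *Rank the arms by increasing $\omega_y$, so that $y^*$ has rank 1. The gap of $y\ne y^*$ is $\Delta_y=\omega_y-\omega_*$. Let $\Delta_{(k)}$ be the gap at rank $k$, and $\Delta=\Delta_{(2)}$. As in [1],*

$$\mathbf H_2=\max_{2\le k\le K}k\Delta_{(k)}^{-2},\qquad\mathbf H_4=\max_{2\le k\le K}k\Delta_{(k)}^{-1}.$$

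For $k\ge2$ and $y\ne y^*$, these definitions give

$$\Delta_{(k)}\ge\sqrt{k/\mathbf H_2},\qquad\kappa(\mu_*-\mu_y)=\Delta_y+v_*-v_y\ge\Delta_y-v.\tag{2}$$

**Definition 3.** *The error exponent of an algorithm on an instance $\nu$ is $\Gamma(\nu)=\liminf_{T\to\infty}-T^{-1}\ln\mathbb P_\nu[a_T\ne y^*]$. An algorithm is consistent if its probability of error tends to zero on every instance.*

## III. Assumptions, Problem and Challenges

### A. Assumptions

1) There are $K\ge2$ arms. All payoffs are independent, and those of arm $y$ follow $\mathcal N(\mu_y,v_y)$ with $v_y>0$.
2) The best arm is unique.
3) The algorithm knows $T$, $K$ and $\kappa$. Like `RCMAB.SR`, it receives no bound on the variances.

We do not require $v\ge1$ or unequal variances. Our upper bounds remain true if $v$ is replaced by a larger number.

### B. Problem Definition

The goal is to make $\mathbb P[a_T\ne y^*]$ small with at most $T$ pulls. The difficulty specific to RCBAI is that, for large $x$, the event $\hat v_*\ge v_*+x$ has an exponent only linear in $x$. A deviation of a sample mean has a quadratic exponent. The sample mean is therefore the more reliable statistic when gaps are large compared with $v$, while small gaps require the sample variance as well. One instance can contain gaps of both kinds.

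## IV. Algorithm

### A. Pooled Rejects

Both algorithms maintain a set of active arms, initially $[K]$, and break ties arbitrarily. They use three operations.

- Fill$(x)$ pulls each active arm until it has at least $1+\lceil x\rceil$ payoffs.
- Pool$(r)$ is the set of $r$ active arms with the largest $\hat\omega_y$.
- Reject$(r)$ removes the member of Pool$(r)$ with the smallest $\hat\mu_y$.

The rule of `RCMAB.SR` is Reject$(1)$. A pool containing half the arms imitates capping at the unknown level $v$.

**Lemma 1.** *Suppose that $k\ge3$ arms are active, $h=\lceil k/2\rceil$, and Reject$(h)$ removes arm $z$. Then at least $h-1$ other active arms $y$ satisfy $\tilde\omega_y\le\tilde\omega_z$.*

*Proof.* If $\hat v_z\le v$, each of the $k-h\ge h-1$ arms outside the pool has $\tilde\omega_y\le\hat\omega_y\le\hat\omega_z=\tilde\omega_z$. If $\hat v_z>v$, each of the $h-1$ other arms in the pool has $\tilde\omega_y\le v-\kappa\hat\mu_y\le v-\kappa\hat\mu_z=\tilde\omega_z$. □

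### B. Description of Algorithms

Algorithm 1 uses this pool at every step.

**Algorithm 1** `RCMAB.PR`
```
1: input T, K, κ
2: N ← 4(T−2K)/(9L);  M ← (T−2K)(L+8)/(18L)
3: for k = K, K−1, ..., 3 do
4:     h ← ⌈k/2⌉;  Fill(N/h);  Reject(h)
5: Fill(M)
6: return the active arm with the smaller empirical mean-variance
```

A wide pool costs a constant factor. Algorithm 2 therefore uses a narrow pool at most steps. It widens the pool near the end, and in one window that starts when all sample variances in the narrow pool first reach a threshold. It also reserves a share $b$ of the budget for the finalist with the larger sample mean.

**Algorithm 2** `RCMAB.PR+`
```
 1: input T, K, κ and constants a, b, ε
 2: N ← aT/ln K;  Q ← (ln K)³;  m ← 0
 3: for k = K, K−1, ..., 3 do
 4:     Fill(N/k);  r ← ⌈εk⌉
 5:     s_k ← smallest sample variance in Pool(r)
 6:     if m = 0 and s_k ≥ ε³kκ²/2 then m ← k
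 7:     if k ≤ Q or m/Q < k ≤ m then
 8:         Fill(4N/k);  Reject(⌈k/2⌉)          ▷ wide step
 9:     else Reject(r)                          ▷ narrow step
10: Fill(T/√(ln K))
11: pull the active arm with the larger sample mean
        until it has at least 1+⌈bT⌉ payoffs
12: return the active arm with the smaller empirical mean-variance
```

The arm in Line 11 is chosen once, immediately after Line 10.

## V. Theoretical Analyses

We first show that the capped estimate has sub-Gaussian tails. We then prove the two upper bounds, followed by the lower bounds.

**Theorem 1.** *For estimates based on $d+1$ payoffs, with $d\ge1$, and for every $\lambda\ge0$,*

$$\mathbf Ee^{d\lambda(\tilde\omega_*-\omega_*)}\le e^{d\lambda^2U/2},\qquad\mathbf Ee^{-d\lambda(\tilde\omega_y-\omega_y)}\le2e^{d\lambda^2V/2}.\tag{3}$$

*Consequently, if $S$ is a fixed set of $p$ sub-optimal arms with average gap $\bar\Delta$, then*

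$$\mathbb P[\tilde\omega_y\le\tilde\omega_*\text{ for all }y\in S]\le2^p\exp\Big(-\frac{d\bar\Delta^2}{2(U+V/p)}\Big).\tag{4}$$

*Proof.* For $x<1/2$, let $\psi(x)=-x-\frac12\ln(1-2x)$. Then $\ln\mathbf Ee^{d\lambda(\hat v_y-v_y)}=d\psi(\lambda v_y)$ whenever $\lambda v_y<1/2$. The inequality $\ln(1+z)\ge z-z^2/2$ for $z\ge0$ and the power series of $\psi$ give

$$\psi(x)\le x^2\ \ (x\le0),\qquad\psi(x)\le\frac{x^2}{1-2x}\ \ (0\le x<\tfrac12),\qquad\psi(x)\le\tfrac53x^2\ \ (0\le x\le\tfrac14).\tag{5}$$

Put $\lambda_0=\min\{\lambda,(v-v_*)/(2vv_*)\}$. Then

$$\lambda(\min\{\hat v_*,v\}-v_*)\le\lambda_0(\hat v_*-v_*)+(\lambda-\lambda_0)(v-v_*).$$

Since $1-2\lambda_0v_*\ge v_*/v$, Eq. (5) gives $\psi(\lambda_0v_*)\le\lambda_0^2vv_*$. Also, $(\lambda-\lambda_0)(v-v_*)=2\lambda_0(\lambda-\lambda_0)vv_*$. These two quantities sum to at most $\lambda^2vv_*$. The independent sample mean adds at most $d\lambda^2\kappa^2v_*/2$ to the logarithm of the expectation. This proves the first bound in Eq. (3).

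The second bound follows from $e^{-d\lambda(\min\{\hat v_y,v\}-v_y)}\le e^{-d\lambda(\hat v_y-v_y)}+1$ and Eq. (5), with the same treatment of the mean.

The event in Eq. (4) implies $\tilde\omega_*\ge p^{-1}\sum_{y\in S}\tilde\omega_y$. By independence and Markov's inequality, its probability is at most $2^p\exp(-d\lambda\bar\Delta+d\lambda^2(U+V/p)/2)$. Optimizing $\lambda$ finishes the proof. □

**Theorem 2.** *Let $T>2K$ and $c_K=108L/(L+8)\le\min\{12L,108\}$. Algorithm 1 makes at most $T$ pulls, and*

$$\mathbb P[a_T\ne y^*]\le K(K-1)\exp\Big(-\frac{T-2K}{\max\{9LV\mathbf H_2,\;c_Kv_*/\Delta\}}\Big).\tag{6}$$

*It also satisfies*

$$\mathbb P[a_T\ne y^*]\le3^K\exp\Big(-\frac{T-2K}{\max\{12L(U\mathbf H_2+V/\Delta^2),\;c_Kv_*/\Delta\}}\Big).\tag{7}$$

*Proof.* Write $T'=T-2K$. We have $M\ge T'/(2L)\ge N/2$, so the arguments of Fill never decrease. Since $\sum_{k=3}^K1/k=L-1$, the number of pulls is at most

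$$2K+\sum_{k=3}^K\frac{2N}k+2M=2K+T'\,\frac{8(L-1)+L+8}{9L}=T.$$

*Rejection steps.* Suppose that $y^*$ is removed from a pool of size $h$. The sample size is deterministic, with $d=\lceil N/h\rceil$. By Lemma 1, some set $S$ of $h-1$ sub-optimal arms satisfies the event in Eq. (4).

One member of $S$ has rank at least $h$. For a fixed $h$ and a fixed arm of such a rank, Eqs. (2) and (4) with $p=1$ give the probability bound

$$2\exp\Big(-\frac N{4V\mathbf H_2}\Big)=2\exp\Big(-\frac{T'}{9LV\mathbf H_2}\Big).$$

There are at most $(K-1)/2$ values of $h$ and $K-1$ arms. Hence $y^*$ is rejected with probability at most $(K-1)^2\exp(-T'/(9LV\mathbf H_2))$.

Alternatively, we can use all of $S$. Its average gap satisfies $\bar\Delta\ge\Delta$ and

$$\bar\Delta\ge\frac1{h-1}\sum_{j=2}^h\sqrt{j/\mathbf H_2}\ge\frac23\sqrt{h/\mathbf H_2}.$$

The exponent in Eq. (4) is thus at least

$$\frac N{\frac92U\mathbf H_2+4V/\Delta^2}\ge\frac{T'}{12L(U\mathbf H_2+V/\Delta^2)}.$$

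The union bound over $h$ and $S$ contributes a factor of at most $\sum_p\binom{K-1}p2^p=3^{K-1}$.

*Final comparison.* Fix $y\ne y^*$. Let $d=\lceil M\rceil$ and $\lambda=\frac14\min\{\Delta/V,1/v_*\}$. By Eq. (5),

$$\frac1d\ln\mathbf Ee^{d\lambda(\hat\omega_*-\hat\omega_y)}\le-\lambda\Delta+\lambda^2\Big(\frac53v_*^2+v_y^2+\kappa^2v\Big)\le-\lambda\Delta+\frac43\lambda^2V\le-\frac23\lambda\Delta.$$

Therefore

$$\mathbb P[\hat\omega_*\ge\hat\omega_y]\le\exp\Big(-T'\min\Big\{\frac{\Delta^2}{12LV},\frac\Delta{c_Kv_*}\Big\}\Big).$$

Sum this over the $K-1$ possible opponents and add either bound for the rejection steps. Using $\mathbf H_2\ge2/\Delta^2$, we obtain Eqs. (6) and (7). □

When $v\ge1$, we have $V\ge2v_*$. Since $\mathbf H_4\ge2/\Delta$, this gives $3LV\mathbf H_4\ge12Lv_*/\Delta\ge c_Kv_*/\Delta$. Thus the hardness in Eq. (6) never exceeds that in Eq. (1). The price is a factor 2 in front and $K$ more initial pulls.

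**Theorem 3.** *Let $A,B>0$ satisfy $2/A+2/B<1$. Choose $\varepsilon\in(0,1/18]$ small enough that*

$$a=\frac2{\gamma A},\qquad b=\frac2{\gamma B},\qquad\text{where }\gamma=(1-\varepsilon)(1-4\varepsilon)^2,$$

*satisfy $a+b<1$. There is $K_0$, depending only on $A,B,\varepsilon$, with the following property. For all $K\ge K_0$, $T\ge4K/(1-a-b)$, $\kappa\ge0$ and all instances, Algorithm 2 makes at most $T$ pulls, and*

$$\mathbb P[a_T\ne y^*]\le\Big(\frac{8K}{\varepsilon^2}\Big)^K\exp\Big(-\frac T{\max\{AV\mathbf H_2\ln K,\;Bv_*/\Delta\}}\Big).\tag{8}$$

*Proof.* Put $\Lambda=8T/(\varepsilon^3N)=8\ln K/(a\varepsilon^3)$. We take $K$ large enough that

$$Q>2\Lambda^2/\varepsilon^2,\qquad\text{and hence}\qquad\varepsilon^3Q\ge2\Lambda\ge3.\tag{9}$$

Later requirements on $K$ also depend only on $a,b,\varepsilon$.

*Step 1: the budget.* The arm rejected at step $k$ has at most

$$2+\frac Nk+\frac{4N}k\mathbf 1\{k\le Q\}+\frac{4N}{\max\{k,m/Q\}}\mathbf 1\{k\le m\}$$

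pulls, where $m$ has its final value. Each finalist has at most $2+4N/3+T/\sqrt{\ln K}$ pulls, with $bT$ added for one of them. The total is at most

$$2K+(a+b)T+N(8\ln Q+7)+2T/\sqrt{\ln K}.$$

For large $K$, the last two terms sum to at most $(1-a-b)T/2$. Also, $2K\le(1-a-b)T/2$, so the budget is respected.

*Step 2: a good event.* Let $\phi(t)=t-1-\ln t$. Integrating $\phi'$ gives

$$\phi(t)\ge\frac{(t-1)^2}{2\max\{1,t\}}.\tag{10}$$

The algorithm computes estimates only at sample sizes in a deterministic set of at most $2K$ values. Let $Z_y$ be the maximum, over these sizes $d+1$, of

$$\frac{d(\hat\mu_y-\mu_y)^2}{2v_y}+\frac d2\,\phi\Big(\frac{\hat v_y}{v_y}\Big),$$

and let $Z=\sum_yZ_y$. At a fixed size, the two summands are independent. By the Gaussian and chi-square Chernoff bounds, each summand $Y$ satisfies $\mathbb P[Y\ge x]\le2e^{-x}$, so $\mathbf Ee^{(1-\varepsilon)Y}\le2/\varepsilon$. Hence $\mathbf Ee^{(1-\varepsilon)Z_y}\le8K/\varepsilon^2$. Define

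$$E=(1-4\varepsilon)^2\min\Big\{\frac N{2V\mathbf H_2},\frac{bT\Delta}{2v_*}\Big\}.$$

The $Z_y$ are independent, so Markov's inequality bounds $\mathbb P[Z\ge E]$ by the right side of Eq. (8). From now on we assume $Z<E$, and we show that the output is correct.

At every sample size under consideration,

$$\kappa|\hat\mu_y-\mu_y|\le\sqrt{2\kappa^2v_yZ_y/d},\qquad|\tilde\omega_y-\omega_y|\le\sqrt{2VZ_y/d}.\tag{11}$$

The first inequality is immediate. For the second, $u=\min\{\hat v_y,v\}$ lies between $v_y$ and $\hat v_y$. Hence $\phi(\hat v_y/v_y)\ge\phi(u/v_y)\ge(u-v_y)^2/(2v^2)$, and the Cauchy–Schwarz inequality gives the claim. We will also use

$$\hat v_y\ge s\ge v\quad\Longrightarrow\quad Z_y\ge\tfrac d2\,\phi(s/v).\tag{12}$$

*Step 3: wide steps keep the best arm.* Suppose that $y^*$ is rejected at a wide step $k$, so $d\ge4N/k$. Lemma 1 gives an arm $y$ of rank at least $k/2$ with $\tilde\omega_y\le\tilde\omega_*$. By Eqs. (2) and (11),

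$$\frac k{2\mathbf H_2}\le\Delta_y^2\le\frac{4VZ}d.$$

This forces $Z\ge N/(2V\mathbf H_2)\ge E$, a contradiction.

*Step 4: narrow steps keep the best arm.* Suppose that $y^*$ is rejected at a narrow step $k$. Then $k>Q$, $d\ge N/k$ and $r\ge\varepsilon Q\ge3/\varepsilon^2$. With $g=\sqrt{k/\mathbf H_2}$, the assumption $Z<E$ gives

$$\sqrt{2VZ/d}<(1-4\varepsilon)g.\tag{13}$$

(i) *All sample variances in the pool are inflated.* The $k-r\ge r$ arms outside the pool are sub-optimal. At least $r$ of them have rank at least $k-2r+2\ge(1-2\varepsilon)k$, and hence gap at least $(1-2\varepsilon)g$. One of these, say $y$, has $Z_y\le Z/r\le\varepsilon^2Z$. By Eqs. (11) and (13),

$$\hat\omega_y\ge\tilde\omega_y\ge\omega_*+(1-3\varepsilon)g.$$

Let $z$ be a pool member with $\hat v_z=s_k$. Since $\hat\mu_*\le\hat\mu_z$, we have $s_k-\kappa\hat\mu_*\ge\hat\omega_z\ge\hat\omega_y$. Since $\hat v_*\ge s_k$, we also have

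$$\min\{s_k,v\}-\kappa\hat\mu_*\le\tilde\omega_*<\omega_*+(1-4\varepsilon)g.$$

Subtracting yields $s_k>v+\varepsilon g$. Apply Eqs. (10) and (12) to all $r$ pool members:

$$\frac{rd\,\varepsilon^2g^2}{4v(v+\varepsilon g)}\le Z<\frac{dg^2}{2V}.$$

After rearranging, we obtain

$$s_k>v+\varepsilon g>\varepsilon^3k(v+\kappa^2/2).\tag{14}$$

In particular, $\varepsilon g\ge v$. Moreover, $s_k$ reaches the threshold in Line 6. Because step $k$ is narrow, $m$ must have been set earlier, and $k\le m/Q$.

(ii) *The best arm has $v_*\ge\varepsilon^2v$.* Among the $r-1$ sub-optimal pool members, at least $\lfloor r/2\rfloor\ge\varepsilon^{-2}$ have rank at least $r/2$. Their gaps are at least $g\sqrt{\varepsilon/2}\ge3\varepsilon g$. One of them, say $j$, has $Z_j\le\varepsilon^2Z$, and so $\kappa|\hat\mu_j-\mu_j|\le\varepsilon g$.

By Eq. (2), $\kappa(\mu_*-\mu_j)\ge2\varepsilon g$. As $\hat\mu_*\le\hat\mu_j$, it follows that $\kappa(\mu_*-\hat\mu_*)\ge\varepsilon g$. Eqs. (11) and (13) now give $\varepsilon^2\le\kappa^2v_*/V\le v_*/v$. Consequently,

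$$Z<E\le\frac{T\Delta}{2\varepsilon^2v}.\tag{15}$$

(iii) *The smallest gap is large.* At any step $i$ with $s_i\ge2v$, the pool size in Line 5 times the degrees of freedom is at least $\varepsilon N$. Since $\phi(t)\ge t/8$ for $t\ge2$, Eq. (12) gives $Z\ge\varepsilon Ns_i/(16v)$. Together with Eq. (15), this yields $s_i\le\Lambda\Delta$.

For $i=k$, Eqs. (9) and (14) give $s_k>2\Lambda v$, so $\Delta>2v$. For $i=m$, we then get $s_m\le\max\{2v,\Lambda\Delta\}=\Lambda\Delta$. The test in Line 6 implies

$$m\kappa^2\le2\Lambda\Delta/\varepsilon^3.\tag{16}$$

(iv) *The contradiction.* Since $\Delta>2v$, the arm $j$ from (ii) satisfies $\kappa(\mu_*-\mu_j)\ge\Delta/2$, although $\hat\mu_*\le\hat\mu_j$. At step $k$ we have $d\ge N/k\ge NQ/m$. Eqs. (11), (15), (16) and (9) give

$$\frac{\Delta^2}4\le\frac{4\kappa^2vZ}d\le\frac{2m\kappa^2T\Delta}{\varepsilon^2NQ}\le\frac{\Lambda^2\Delta^2}{2\varepsilon^2Q}<\frac{\Delta^2}4.$$

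Thus $y^*$ is one of the two finalists.

*Step 5: the final comparison is correct.* Let $y$ be the other finalist. Put $\eta=(\ln K)^{-1/4}$, and take $K$ large enough that $\eta<1/4$. After Line 10, both arms have $d\ge T/\sqrt{\ln K}$. Since $\mathbf H_2\ge2/\Delta^2$, all these sample sizes satisfy

$$\sqrt{2VZ/d}\le\eta\Delta.\tag{17}$$

Suppose that $\hat\omega_*\ge\hat\omega_y$ in Line 12. By Eq. (11), $\hat\omega_y\ge\tilde\omega_y\ge\omega_*+(1-\eta)\Delta$ and $\tilde\omega_*\le\omega_*+\eta\Delta$. Hence

$$\hat v_*\ge v+(1-2\eta)\Delta.$$

Let $x=(1-2\eta)\Delta/v\ge\Delta/(2v)$, and let $d+1$ be the final sample size of $y^*$. Eqs. (10), (12) and (17), with $V\ge2v^2$, give

$$\frac{dx^2}{4(1+x)}\le Z\le\frac{d\eta^2\Delta^2}{4v^2}\le d\eta^2x^2.$$

So $x\ge1/(4\eta^2)-1$. For large $K$, this implies $\Delta\ge2v$, and also $\phi(1+t)\ge(1-\varepsilon)t$ for all $t\ge x$.

By Eq. (2), $\kappa(\mu_*-\mu_y)\ge\Delta/2>2\eta\Delta$. Eqs. (11) and (17) show that $y^*$ had the strictly larger sample mean after Line 10. Thus $d\ge bT$. Taking $t=(1-2\eta)\Delta/v_*\ge x$, we obtain

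$$Z\ge\frac{bT}2\,\phi(1+t)\ge(1-\varepsilon)(1-2\eta)\frac{bT\Delta}{2v_*}\ge E$$

once $\eta\le\varepsilon$. This contradiction completes the proof. □

For the lower bounds we use a standard change of measure, together with the formula

$$\mathrm{KL}\big(\mathcal N(\mu',u')\,\|\,\mathcal N(\mu,u)\big)=\frac{(\mu'-\mu)^2}{2u}+\frac12\phi\Big(\frac{u'}u\Big).$$

**Lemma 2.** *Let $y^*$ be the best arm of $\nu$, and suppose that $\mathbb P_{\nu'}[a_T\ne y^*]\to1$ under Gaussian arms $\nu'$. Let $n_y$ count the pulls of arm $y$, and let $w$ be any limit point of $(\mathbf E_{\nu'}n_y/T)_y$. Then $\Gamma(\nu)\le\sum_yw_y\mathrm{KL}(\nu'_y\|\nu_y)$.*

*Proof.* Let $p'$ and $p$ be the probabilities of $\{a_T\ne y^*\}$ under $\nu'$ and $\nu$. By [15, Lemma 1], $\sum_y\mathbf E_{\nu'}[n_y]\,\mathrm{KL}(\nu'_y\|\nu_y)$ is at least the binary relative entropy of $p'$ with respect to $p$. That entropy is at least $p'\ln(1/p)-\ln2$. Divide by $T$ and pass to the subsequence defining $w$. □

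Call an algorithm *plain* if it pulls the active arms in turn and repeatedly removes the arm with the largest $\hat\omega_y$ until one remains. The removal times may depend on the data, provided that each arm is first pulled at least $n_0(T)$ times for some $n_0(T)\to\infty$.

**Theorem 4.** *On every instance $\nu$:*

1) *every consistent algorithm has $\Gamma(\nu)\le\Delta/(2v_*)$;*
2) *every plain algorithm has $\Gamma(\nu)\le1/(2v_*\mathbf H_4)$;*
3) *`RCMAB.SR` has $\Gamma(\nu)\le1/(2v_*L\mathbf H_4)$.*

*Proof.* For part 1, form $\nu'$ by increasing $v_*$ by $\Delta$ and decreasing the variance of the arm of rank 2 by a small $\delta>0$. That arm becomes the unique best arm, so Lemma 2 applies. Letting $\delta\to0$ gives $\Gamma(\nu)\le\frac12\phi(1+\Delta/v_*)\le\Delta/(2v_*)$.

For parts 2 and 3, fix $k\ge2$ and form $\nu'$ by increasing $v_*$ by $\Delta_{(k)}+\delta$. The arms of original ranks $2,\dots,k$ are now strictly better than $y^*$. By the strong law of large numbers, with $\nu'$-probability tending to one, they all have smaller $\hat\omega$ than $y^*$ at every removal. None of them is then removed before $y^*$, so $y^*$ is removed while at least $k$ arms are active.

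On this event, $y^*$ has at most $T/k+1$ pulls. Under `RCMAB.SR` it has at most $\lceil(T-K)/(Lk)\rceil$ pulls. Lemma 2 gives $\Gamma(\nu)\le(\Delta_{(k)}+\delta)/(2v_*k)$, with a further factor $1/L$ for `RCMAB.SR`. Let $\delta\to0$ and minimize over $k$. □

The last theorem is the converse of Theorem 3. It holds even if the maximum of the two terms is relaxed to their sum.

**Theorem 5.** *Let $A,B>0$ satisfy $2/A+2/B>1$. There is $K_1(A,B)$ such that, for all $K\ge K_1$ and $\kappa>0$, no algorithm satisfies*

$$\Gamma(\nu)\ge\frac1{AV\mathbf H_2\ln K+Bv_*/\Delta}\quad\text{for every instance }\nu.\tag{18}$$

*Proof.* Suppose that Eq. (18) holds, so that the algorithm is consistent. Write $F(\nu)$ for its denominator. Fix $q\ge2$, and put $s=q\kappa^2\ln K$. For small $u>0$, define the instance $\nu'$ by

$$\nu'_1=\mathcal N(s/\kappa,\,s+u),\qquad\nu'_2=\mathcal N(0,\,u/2),\qquad\nu'_j=\mathcal N(-s\sqrt j/\kappa,\,u)\quad(j\ge3).$$

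Its unique best arm is arm 2. Let $w(u)$ be a limit point of the expected sampling proportions under $\nu'$. Let $w$ be a limit point of $w(u)$ as $u\to0$. Then $\sum_yw_y\le1$.

Obtain $\nu^1$ from $\nu'$ by lowering the variance of arm 1 to $u$. For $j\ge3$, obtain $\nu^j$ from $\nu^1$ by raising the mean of arm $j$ to $(1+q^2)s/\kappa$. For small $u$, arm 1 is best in $\nu^1$ and arm $j$ is best in $\nu^j$. In all these instances $v=v_*=u$, and the divergence of $\nu'_1$ from the modified arm 1 is at most $s/(2u)$.

As $u\to0$, the gaps of $\nu^1$ tend to $s$ at rank 2 and to $(1+\sqrt j)s$ at rank $j\ge3$. Thus $\mathbf H_2\to2/s^2$ and $F(\nu^1)/u\to(B+2A/q)/s$. Lemma 2 and Eq. (18) give

$$w_1\ge\frac2{B+2A/q}.\tag{19}$$

In $\nu^j$, the gaps at ranks 2 and 3 tend to $q^2s$ and $(1+q^2)s$. Each arm $i\ge3$ with $i\ne j$ has rank at most $i+1$ and gap $(1+q^2+\sqrt i)s$. Hence $\lim\mathbf H_2\le1/s^2$ and $\lim F(\nu^j)/u\le(A+B/q)/(qs)$. Using $w_1\le1$ in Lemma 2, we get

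$$\frac s2+w_j\,\frac{s^2(1+q^2+\sqrt j)^2}{2\kappa^2}\ge\frac{qs}{A+B/q}.\tag{20}$$

Substitute $s/\kappa^2=q\ln K$, solve Eq. (20) for $w_j$, and sum with Eq. (19):

$$1\ge\frac2{B+2A/q}+\Big(\frac2{A+B/q}-\frac1q\Big)\frac1{\ln K}\sum_{j=3}^K\frac1{(1+q^2+\sqrt j)^2}.$$

For fixed $q$, the last sum is $\ln K+O(1)$. The right side therefore tends to $2/A+2/B>1$ as first $K\to\infty$ and then $q\to\infty$. Fixing a sufficiently large $q=q(A,B)$ gives a contradiction for all large $K$. □

## VI. Examples

We compare the algorithms through the proved bounds, without numerical experiments.

### A. Large and Spread Gaps

Take $\kappa=1$ and unit variances, so that $V=3$. Theorems 2 and 4 give the following bounds on $\Gamma$.

| Gaps | `RCMAB.PR` | `RCMAB.SR` | Any plain algorithm |
|---|---|---|---|
| all equal to $\Delta\ge KL$ | $\ge\Delta/108$ | $\le\Delta/(2KL)$ | $\le\Delta/(2K)$ |
| $\Delta_{(k)}=\sqrt{k/2}$ | $\ge1/(54L)$ | $\le1/(2L\sqrt{2K})$ | $\le1/(2\sqrt{2K})$ |

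The true exponent of `RCMAB.SR` is improved by a factor of at least $KL/54$ in the first row, and at least $\sqrt{2K}/27$ in the second. In the first row, no consistent algorithm has an exponent above $\Delta/2$.

### B. Small Gaps

If $\Delta\le v$, then $v_*/\Delta\le V/(2\Delta^2)\le V\mathbf H_2/4$. For large $K$ the first term of Eq. (8) then dominates, so the coefficient 9 in Eq. (1) falls to any fixed $A>2$.

Suppose, in addition, that all gaps are equal and $v_*\le v/K$. The hardness in Eq. (7) is then at most $24LV/\Delta^2$, while that in Eq. (1) is at least $9KLV/\Delta^2$.

## VII. Conclusion

We showed that the term $\mathbf H_4\log K$ in RCBAI is caused by the rejection rule. Pooled rejects replace it by a constant multiple of $v_*/\Delta$, which is unavoidable on every instance. For many arms and $\kappa>0$, the curve $2/A+2/B=1$ separates the attainable coefficients of $V\mathbf H_2\ln K$ and $v_*/\Delta$ from the unattainable ones.

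This optimality concerns error exponents stated in terms of these two quantities, and we have not decided the pairs on the curve itself. The threshold $K_0$ and the prefactor in Theorem 3 are very large, so Eq. (6) is the relevant guarantee at moderate sizes.
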